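\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Approximate IPA:\\ A Counting Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitesimal Perturbation Analysis (IPA) of a fluid queue suggests that one
more buffer place saves one job in every lossy busy period. For the $G/D/1/k$
queue, Wardi and Cassandras bounded the error of this estimate by the number of
lossy busy periods that follow an idle period shorter than a service time. This
paper gives a short proof of their bound for every arrival sequence. The proof
applies a single counting inequality twice, and never tracks the difference
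between the nominal and perturbed trajectories. It thereby avoids an identity in
the original argument that fails on some sample paths. The same inequality shows
that the IPA estimate is an exact subgradient of the discrete loss volume.
\end{abstract}

\section{Introduction}

Perturbation Analysis extracts, from one observed trajectory of a discrete event
system, information about its performance at nearby parameter values. For the
buffer size of a queue, a convenient way to do so is to pass to a Stochastic Flow
Model (SFM). There, Infinitesimal Perturbation Analysis (IPA) shows that the
derivative of the loss volume is minus the number of busy periods in which loss
occurs \cite{CWMSP}. This number can also be read off the trajectory of a
discrete queue, where it approximates a finite difference.

Wardi and Cassandras \cite{WC} asked how good the approximation is. Their main
result, Proposition~1 of \cite{WC}, bounds its error in the $G/D/1/k$ queue.
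Their argument, the only one known to us, reconstructs the trajectory at buffer
size $k+1$ from the one at size $k$. It uses two types of events, two recursively
defined auxiliary variables, and two inductions. The difficulty is that the two
servers fall out of phase, and the resulting formula for the finite difference
is in fact not always correct.

The bound itself is true, and we prove it without any reconstruction. Counting
the jobs that can be served or stored during a time interval shows that an extra
place saves at most one job per lossy busy period. The same count shows that the
ordinary queue uses its buffer as well as any other policy. To bound the saving
from below we may therefore use the extra place however we like, and we use it
to hold one rejected job until the server has time to spare.

The counting step has well-known relatives. Network calculus expresses fluid
loss as a supremum, over families of disjoint intervals, of arrivals less service
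less buffer space \cite[Ch.~9]{LT}. That discarding only on overflow minimizes
the loss of equal-size packets is a standard fact of buffer management; see
\cite{MPL} for a discrete-time setting. Convexity of fluid loss in the buffer
size is proved in \cite{KMS}. Lemma~\ref{lem} below is a version of these ideas
for whole jobs in continuous time. Our contribution is to derive the bound of
\cite{WC} from it, and no result of these references is assumed in the proofs.

Section II fixes the model and the notation, and Section III contains the proof.
Section IV works out an example on which the bound is attained and the formula
of \cite{WC} fails. Section V closes the paper.

\section{Problem Setting}

Fix a sample path, that is, an arbitrary finite collection of jobs with arrival
times in $[0,t_f]$. Every job needs $s>0$ seconds of service. For an integer
$k\geq1$, the \emph{$k$-queue} starts empty, serves its jobs one at a time in
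order of arrival, and never idles while a job is present. It loses an arriving
job exactly when it already holds $k$ jobs, including the one in service. When
events coincide, a departure is processed first and arrivals are then processed
one by one.\footnote{If arrival times are distinct, one may instead process an
arrival before a simultaneous departure, so that a job is still present at its
departure instant. The proof of Lemma~\ref{lem} then holds with
$q=\lceil(t-b)/s\rceil-1$. The proof of Proposition~\ref{prop} also holds,
because $j_{i+1}$ arrives strictly after $B_{i+1}$ begins.}
We let the server finish its remaining work after $t_f$, which affects no loss.

Let $n(k)$ be the number of jobs lost by the $k$-queue. The loss volume and its
finite difference are
\begin{equation}
L(k):=s\,n(k),\qquad \Delta L(k):=L(k+1)-L(k).
\end{equation}
A \emph{busy period} is a maximal interval on which the queue is nonempty, and
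it is \emph{lossy} if a job is lost during it. Let $N(k)$ be the number of lossy
busy periods of the $k$-queue. As in \cite{WC}, the SFM-based estimate of
$\Delta L(k)$ and its error are defined by
\begin{equation}
L_c'(k):=-sN(k),\qquad E(k):=|\Delta L(k)-L_c'(k)|.
\end{equation}
The fluid model plays no further role.

For a given $k$, write $N=N(k)=N_s+N_\ell$. Here $N_s$ counts the lossy busy
periods that directly follow an idle period shorter than $s$, and $N_\ell$ counts
those that directly follow an idle period of length at least $s$. We regard the
idle period before the first arrival as infinitely long. Measuring it from time
$0$ instead could only increase $N_s$ and weaken the bound to be proved.

\section{Error Bound: $G/D/1/k$ Queue}

We compare the $k$-queue with all other ways of handling the same arrivals.

\begin{definition}
A \emph{schedule} admits some of the jobs and loses the others. It assigns to the
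admitted jobs pairwise disjoint service intervals of the form $[u,u+s)$, none
beginning before its job arrives. An admitted job that arrives at time $a$ is
\emph{present} during $[a,u+s)$. The schedule has \emph{capacity $m$} if at most
$m$ jobs are present at any time.
\end{definition}

\begin{remark}
The $m$-queue is one schedule of capacity $m$. Other schedules may reject a job
when there is room for it, serve jobs out of order, or idle while a job waits.
\end{remark}

\begin{lemma}\label{lem}
For all integers $k,m\geq1$, every schedule of capacity $m$ loses at least
\begin{equation}
n(k)-(m-k)N(k)
\end{equation}
jobs. In particular, taking $k=m$, it loses at least $n(m)$ jobs.
\end{lemma}

\begin{proof}
To each lossy busy period of the $k$-queue attach the \emph{window} $[b,t]$,
where $b$ is the start of the period and $t$ is the time of its last loss. Put
$q:=\lfloor(t-b)/s\rfloor$, and consider the jobs that arrive in this window.

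The $k$-queue admits exactly $q+k$ of them. Indeed, it is empty just before $b$,
it works without pause and so completes $q$ services in the window, and it is
full at time $t$. A schedule of capacity $m$ admits at most $q+m$ of them, since
at most $q$ can have been served by time $t$ and at most $m$ can still be present.

Thus, in each of the $N(k)$ disjoint windows, the loss count of the schedule is
at least that of the $k$-queue minus $(m-k)$. Outside the windows the $k$-queue
loses nothing. Summing over the windows gives the claim.
\end{proof}

We can now prove the bound of Wardi and Cassandras.

\begin{proposition}\label{prop}
For every sample path and every $k\geq1$,
\begin{equation}\label{eq:two}
N_\ell\ \leq\ n(k)-n(k+1)\ \leq\ N,
\end{equation}
and consequently
\begin{equation}\label{eq:main}
E(k)\ \leq\ sN_s.
\end{equation}
\end{proposition}

\begin{proof}
The $(k+1)$-queue is a schedule of capacity $k+1$, so Lemma~\ref{lem} gives
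$n(k+1)\geq n(k)-N$. This is the right inequality in \eqref{eq:two}.

For the left inequality, let $B_1,\dots,B_{N_\ell}$ be the busy periods counted
by $N_\ell$, in order, and choose a job $j_i$ lost during each $B_i$. Keep all
the admissions and service intervals of the $k$-queue, and admit the chosen jobs
as well. For $i<N_\ell$, serve $j_i$ in the idle period just before $B_{i+1}$,
which has length at least $s$. Serve the last chosen job after all other work is
done. Since $j_i$ has left by the start of $B_{i+1}$, at most one chosen job is
present at any time. This schedule therefore has capacity $k+1$, and it loses
$n(k)-N_\ell$ jobs. By the last sentence of Lemma~\ref{lem},
$n(k)-N_\ell\geq n(k+1)$.

Finally, \eqref{eq:two} places
\[
\Delta L(k)-L_c'(k)=s\big(N-[n(k)-n(k+1)]\big)
\]
between $0$ and $s(N-N_\ell)=sN_s$.
\end{proof}

Dividing \eqref{eq:main} by $|L_c'(k)|=sN$ recovers the relative-error bound,
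Corollary~1 of \cite{WC}.

\begin{corollary}
If $N\geq1$, then
\begin{equation}
\frac{E(k)}{|L_c'(k)|}\ \leq\ \frac{N_s}{N}\ \leq\ 1.
\end{equation}
\end{corollary}

The lemma also compares buffer sizes that are not adjacent.

\begin{corollary}\label{cor:sub}
For every sample path and all $k,m\geq1$,
\begin{equation}\label{eq:sub}
L(m)\ \geq\ L(k)+(m-k)L_c'(k).
\end{equation}
In particular, $\Delta L(k-1)\leq L_c'(k)\leq\Delta L(k)$ for $k\geq2$, so $L$
is convex on the positive integers.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem} to the $m$-queue and multiply by $s$. For the second
assertion take $m=k-1$ and $m=k+1$.
\end{proof}

This bears on the optimization problem in \cite{WC}, which is to minimize
$f(k):=\mathbb{E}[L(k)]+ck$ for a buffer cost $c>0$. Suppose that the expected
number of arrivals is finite, and put $g(k):=\mathbb{E}[L_c'(k)]+c$. Taking
expectations in \eqref{eq:sub} yields $f(m)\geq f(k)+(m-k)g(k)$. Hence, if
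$g(k)\leq0\leq g(k+1)$, one of $k$ and $k+1$ is a global minimizer of $f$,
however large the bias of the estimator may be.

\section{Worked Example}

Take $s=4$, $k=1$ and $t_f=20$, with arrivals at times $4$, $6$, $10$, $13$ and
$15$. No two events of either queue coincide. The service intervals are as
follows.

\begin{center}
\begin{tabular}{c|c|c}
arrival & $1$-queue & $2$-queue\\ \hline
$4$  & $[4,8)$   & $[4,8)$\\
$6$  & lost      & $[8,12)$\\
$10$ & $[10,14)$ & $[12,16)$\\
$13$ & lost      & $[16,20)$\\
$15$ & $[15,19)$ & lost
\end{tabular}
\end{center}

The lossy busy periods of the $1$-queue are $[4,8)$ and $[10,14)$, so
$N_\ell=N_s=1$. We have $\Delta L(1)=-4$ and $L_c'(1)=-8$. Thus $E(1)=4=sN_s$,
and \eqref{eq:main} is attained.

The example also shows where the earlier argument breaks down. Equation~(10) of
\cite{WC} asserts that $\Delta L(k)=-sN_1$, where $N_1$ is the number of
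``type-1 events.'' By Definition~1 there, such an event is the first loss in a
busy period at which the residual service time is less than a variable $\zeta$.
This variable starts at $s$, is reset to $0$ at each type-1 event, and grows by
the length of each idle period up to a maximum of $s$. At time $6$ the residual
time is $2$ and $\zeta=4$. At time $13$ the residual time is $1$ and $\zeta=2$.
So $N_1=2$, and the formula gives $-8$ instead of $-4$.

The cause is the reset at time $13$, which treats the two servers as being in
phase although they remain two seconds apart. The queue lengths then differ by
two on $[14,15)$, and at time $15$ the larger queue loses a job that the smaller
one admits. The proof in Section III is unaffected, because it compares only
the numbers of jobs lost.

\section{Conclusions}

The error bound for approximate IPA in the $G/D/1/k$ queue follows from one
counting inequality, applied first to the perturbed queue and then to a schedule
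that holds a single rejected job in the extra place. The argument needs no
probabilistic assumptions, and it also identifies the estimator as a subgradient
of the loss volume. It does rely on equal service times, which ensure that a
server working without pause completes as many jobs as any other. Unequal
service times and networks of queues would require a further idea.

\begin{thebibliography}{9}

\bibitem{CWMSP}
C.G. Cassandras, Y. Wardi, B. Melamed, G. Sun, and C.G. Panayiotou,
``Perturbation analysis for online control and optimization of stochastic fluid
models,'' \emph{IEEE Transactions on Automatic Control}, vol.~47, no.~8,
pp.~1234--1248, 2002.

\bibitem{WC}
Y. Wardi and C.G. Cassandras, ``Approximate IPA: Trading unbiasedness for
simplicity,'' arXiv:1308.0717, 2013.

\bibitem{LT}
J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus: A Theory of Deterministic
Queuing Systems for the Internet}, Lecture Notes in Computer Science, vol.~2050,
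Springer, 2001.

\bibitem{MPL}
Y. Mansour, B. Patt-Shamir, and O. Lapid, ``Optimal smoothing schedules for
real-time streams,'' \emph{Distributed Computing}, vol.~17, pp.~77--89, 2004.

\bibitem{KMS}
K. Kumaran, M. Mandjes, and A. Stolyar, ``Convexity properties of loss and
overflow functions,'' CWI Report PNA-R0207, 2002.

\end{thebibliography}

\end{document}
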